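\documentclass[10pt]{article}
\usepackage[lmargin=1.1in,rmargin=1.1in,tmargin=1in,bmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,microtype}

\newcommand{\para}[1]{\vspace{0.06in}\noindent\textbf{#1 }}
\newcommand{\op}[1]{\textsc{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ms}{\widetilde{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Range Sums on Augmented Maps with Few Writes:\\ A Near-Log-Squared Cell-Probe Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A balanced search tree can be updated with a constant number of amortized writes, and hence made persistent in linear space, while keeping logarithmic query time. Once the tree is augmented with sums, the standard update writes $\Theta(\log n)$ words. Plane sweeps for weighted range, segment and rectangle queries inherit this factor in their space. In this paper we show that almost all of the factor is necessary, however the data are encoded.

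We work in the cell-probe model, with values from an abelian group that take at least $\log n$ bits and fill a constant fraction of a word. Updates may read and compute for free. We prove that if an update writes $s$ cells amortized, where $1\le s\le \log n/(\log\log n)^2$, then a prefix-sum query needs
\[
\Omega\left(\frac{1}{s\log(2s)}\Big(\frac{\log n}{\log\log n}\Big)^{2}\right)
\]
probes, even with randomization and bounded error. To our knowledge this is the first superlogarithmic cell-probe bound for one-dimensional partial sums that charges updates only for their writes. In particular, logarithmic query time forces $\Omega(\log n/(\log\log n)^3)$ writes per update. Path copying is therefore within a factor $O((\log\log n)^3)$ of the best space for purely functional sum-augmented maps with logarithmic queries.

The exponent $2$ is the right one. A structure assembled from known components has $O(1)$ amortized writes and $O(\log^{2+\epsilon}n)$ query probes, or $O(s)$ writes and $O(\log^2 n\log\log n/s)$ probes for $\log\log n\le s\le\log n$.
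\end{abstract}

\section{Introduction}
\label{sec:intro}

An \emph{augmented map}~\cite{pam} is an ordered map that can also report the ``sum'' of the entries in a key range. Sun and Blelloch~\cite{SB} use this interface to describe two-dimensional range, segment and rectangle queries. Their sweepline algorithms keep one version of an augmented map for each event, called a \emph{prefix structure}, and answer a query from one or two versions. With path copying, $n$ versions take $O(n\log n)$ space and a sum query takes $O(\log n)$ time.

They mention that persistence is also known in linear space. Indeed, a red-black tree changes $O(1)$ fields per update in the amortized sense, and the methods of Sarnak and Tarjan~\cite{ST} and Driscoll et al.~\cite{DSST} pay constant space per change. But an insertion changes the sum at every ancestor of the new entry, so these methods save nothing on a tree that stores sums. The same obstacle arises on memories where writing is more expensive than reading. There, Blelloch et al.~\cite{BGSS} reduce the writes of augmented trees by a factor $\log\alpha$ at the price of a factor $\alpha$ in reads.

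This leaves a basic question. \emph{Can any data structure support range sums with $O(\log n)$ query time while writing only $O(1)$ words per update?} The classical lower bounds do not answer it. The chronogram method~\cite{FS} charges only writes, but it gives less than $\log n$. The trade-offs of P\u{a}tra\c{s}cu and Demaine~\cite{PD} charge reads and writes alike. They are consistent with an update that reads $\log n$ words and writes one, which is how unaugmented trees behave.

In this paper we answer the question negatively, and we determine the trade-off up to lower-order factors. We assume that values come from a finite abelian group, have at least $\log n$ bits, and fill a constant fraction of a word. Integer weights of $\Theta(\log n)$ bits on words of $\Theta(\log n)$ bits are the main example. For $s$ amortized writes per update, with $1\le s\le\log n/(\log\log n)^2$, and $Q$ probes per query, we prove (Theorem~\ref{thm:lower})
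\[
Q\cdot s\log(2s)=\Omega\big((\log n/\log\log n)^2\big).
\]
The bound holds in the cell-probe model, so nothing is assumed about what a cell stores. It holds for insertions of distinct keys, even if all keys are known in advance and updates read for free. We complement it with a nearly matching structure (Theorem~\ref{thm:upper}). Table~\ref{tab:costs} summarizes the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
& & \textbf{Writes per update} & \textbf{Probes per query}\\
\hline
\textbf{Upper} & Augmented tree, path copying & $O(\log n)$ & $O(\log n)$\\
\textbf{bounds} & Tree of fan-out $\alpha$ & $O(\log_\alpha n)$ & $O(\alpha\log_\alpha n)$\\
& Theorem~\ref{thm:upper} & $O(1)$ & $O(\log^{2+\epsilon}n)$\\
& Theorem~\ref{thm:upper}, $\log\log n\le s\le\log n$ & $O(s)$ & $O(\log^2n\log\log n/s)$\\
\hline
\textbf{Lower} & Fredman and Saks~\cite{FS} & $s$ & $\Omega(\log n/\log(s\log n))$\\
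\textbf{bounds} & Theorem~\ref{thm:lower} & $O(1)$ & $\Omega((\log n/\log\log n)^2)$\\
& Theorem~\ref{thm:lower}, $1\le s\le\frac{\log n}{(\log\log n)^2}$ & $s$ & $\Omega\big(\frac{\log^2n}{s\log(2s)(\log\log n)^2}\big)$\\
\hline
\end{tabular}
\caption{\textbf{Costs of prefix sums when updates pay only for writes.} Words and values have $\Theta(\log n)$ bits, writes are amortized, and $\epsilon>0$ is any constant.}
\label{tab:costs}
\end{table}

The lower bound carries over to the space of purely functional maps. More generally, it applies to every sweep whose prefix structures do not depend on the weights of later events (Corollary~\ref{cor:sweep}). For such sweeps, weighted range, segment and rectangle queries cannot have both linear space and logarithmic time. The bound does not cover unit weights, maxima, or static structures that may use all the weights everywhere.

The main difficulty is that no single time scale is hard. Any batch of updates can be stored in linear space so that a prefix sum takes $O(1)$ probes, once the position of the query among the keys is known. What is expensive is to do this at all time scales together. We must therefore rule out that one written cell serves many scales, for instance by holding a combination of partial sums whose unwanted terms are cancelled by other probes. We do so by hiding a small part of the past at every scale, and tracking how much the recent writes reveal about the hidden parts. Fast queries force this quantity to grow at most scales, while the number of writes bounds its total.

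\section{Related Work}
\label{sec:related}

Fredman and Saks~\cite{FS} proved $Q=\Omega(\log n/\log(sw))$ for partial sums on $w$-bit cells. P\u{a}tra\c{s}cu and Demaine~\cite{PD} found the optimal trade-off between query time and total update time $t_u$, including the branch $t_u\log(Q/t_u)=\Omega(\log n)$. That branch gives polynomial query time for $t_u=O(1)$. Theorem~\ref{thm:upper} shows that it fails when $t_u$ counts only writes. We use a digit-reversal sequence of updates, in the spirit of their bit-reversal sequence.

Larsen~\cite{Larsen} proved an $\Omega((\log n/\log\log n)^2)$ query bound for dynamic weighted range counting in \emph{two} dimensions with polylogarithmic update time, and Ko~\cite{Ko} recently proved it for range parity. These proofs isolate one epoch of updates and show that it is hard by itself, which is false in one dimension. Like Larsen, we use cell sampling, which goes back to Panigrahy, Talwar and Wieder~\cite{PTW}. We sample in all epochs at once, and we analyze the sample by planting a query in it. Planting is used in a similar way in the proof of the spread lemma by Mossel et al.~\cite{MNSZ}. The closest relative of our potential function is the argument of Cohen, Schulman and Srivastava~\cite{CSS}. They bound the rate of tree codes with an ``immediacy'' property by adding up duplicated information over length scales. Their codes must be decodable from a window alone, whereas our queries may probe the whole past.

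Read--write trade-offs are also known in restricted models, such as dynamic indexability~\cite{Yi} and structures built by merging immutable components~\cite{WLC}. For static orthogonal range sums there are semigroup lower bounds by Chazelle~\cite{Cha90} and Afshani~\cite{Afs}, in which each stored value is the sum of a subset of the input. A superlogarithmic cell-probe bound for an explicit static problem with polynomially many queries is a major open problem (see~\cite{DGW}). Our proof avoids that obstacle because a write cannot depend on future values.

Our upper bound uses no new technique. It arranges Chazelle's compressed range tree~\cite{Cha88}, in the form given by Chan, Larsen and P\u{a}tra\c{s}cu~\cite{CLP}, over dyadic intervals of time as in the logarithmic method~\cite{BS}.

\section{Preliminaries}
\label{sec:prelim}

\para{Notation.} Logarithms are to base $2$, and $[m]=\{0,\dots,m-1\}$. We use Shannon entropy $H$ and mutual information $I$, with the following standard facts~\cite{CT}. The entropy of a variable is at most the expected length of any prefix-free code for it. If $U,U',U''$ are independent, then $I(U;X\mid U')\le I(U;X\mid U',U'')$. Finally, Pinsker's inequality gives the following \emph{resampling rule}. Let $U$ be independent of $U'$, and replace $U$ by a fresh independent copy. Then the probability of any event defined by $(U,U',X)$ changes by at most $\sqrt{I(U;X\mid U')}$.

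\para{The Augmented Map.} Keys lie in $[n]$ and values lie in a finite abelian group $G$, with $\delta=\log|G|$. The map starts empty and receives at most $n$ updates. The update $\op{Insert}(x,v)$ adds an entry with key $x$ and value $v$. The query $\op{ALeft}(x)$ returns the sum of the values with key at most $x$. A structure for integer weights solves this problem for $G=\mathbb{Z}_{2^\delta}$.

\para{Cost Model.} The memory consists of $w$-bit cells with $w$-bit addresses. Its initial contents do not depend on the values. An update writes to some cells, and what it writes may be any function of the updates so far and of the random coins. A query probes cells adaptively and does not write. It may use the coins and the number of updates so far for free. A structure makes \emph{$s$ amortized writes} if every sequence of $m\le n$ updates makes at most $sm$ writes in expectation. It has \emph{query cost $Q$} if each query, after any such sequence, makes at most $Q$ probes in expectation. Each answer must be correct with probability at least $2/3$.

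\para{Persistence.} A structure is \emph{append-only} if it writes each cell at most once and a query reads only cells that have been written. Such a structure is persistent: to query an old version, we run the query with the old number of updates. Its space is its number of writes.

\section{A Lower Bound for Maps with Few Writes}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $\log n\le\delta\le w=O(\delta)$ and $1\le s\le\log n/(\log\log n)^2$. Every augmented map over $G$ that makes $s$ amortized writes has query cost
\[
Q=\Omega\left(\frac{1}{s\log(2s)}\Big(\frac{\log n}{\log\log n}\Big)^{2}\right).
\]
This holds even if the keys are distinct and the whole sequence of keys is known in advance.
\end{theorem}

\para{The Hard Sequence.} Let $B\ge4$ be a power of two, let $N=B^D$, and put $\ell=\log N$. We write times and keys in $[N]$ with $D$ digits in base $B$, but in opposite orders. A time $u$ has digits $u_1,\dots,u_D$, with $u_1$ \emph{least} significant. A key $x$ has digits $x_1,\dots,x_D$, with $x_1$ \emph{most} significant. Update $u$ inserts the key $\kappa(u)$ that has the same digit string as $u$. Its value is $V_u$, and the values $V=(V_u)$ are independent and uniform in $G$. A query is a pair $q=(x,t)\in[N]^2$, meaning $\op{ALeft}(x)$ just after update $t$.

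We derive Theorem~\ref{thm:lower} from the following statement about this distribution.

\begin{proposition}
\label{prop:main}
Let $200\ell\le\delta\le w$. Suppose a deterministic structure makes at most $sN$ writes on the hard sequence in expectation, where $s\ge1$. Suppose a uniform query makes at most $Q$ probes in expectation and errs with probability at most $1/16$. Put
\[
\rho=\frac{sw}{\delta},\qquad p=\frac1{320\rho},\qquad k=\frac{2Q}{B}.
\]
If some integer $c$ with $1\le c\le D/4$ satisfies
\begin{equation}
\label{eq:hyp}
B^c\ge 160\,kw/\delta\qquad\text{and}\qquad 3200\,c\,k\log(1/p)\le D,
\end{equation}
then $\rho\ge D/(400B)$.
\end{proposition}

The proof views the $N$ updates as a tree of degree $B$ and depth $D$. It has three steps.
\begin{enumerate}[noitemsep,topsep=2pt]
\item \textbf{Hide}. At each level we hide one child of every node from its later siblings, except for a small random sample of its writes. We define a potential that is at most the total entropy of the writes. It grows at a level whenever the hidden child's values can be recovered from what is left.
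\item \textbf{Plant}. A query reads only about $Q/B$ hidden writes, over all levels together. Adding those writes to the sample reveals little about the query. So at most levels the enlarged sample supports many other queries as well.
\item \textbf{Decode}. Those queries recover a constant fraction of the hidden child's values. The potential therefore grows by $\Omega(\delta N/B)$ at each of $D/2$ levels.
\end{enumerate}

\subsection{Hiding Part of the Past}
\label{sec:hide}

A \emph{write} is a triple consisting of a time, an address and the new content. We keep only the last write of each update to each address. For a set $J$ of times, $V_J$ denotes the values and $M_J$ the set of writes at those times. A set of $m$ writes has a prefix-free encoding with $m(\ell+2w+1)+1\le 4wm+1$ bits.

A \emph{band} of level $i$, for $0\le i\le D$, is a set of $B^i$ consecutive times that share the digits $u_{>i}$. For $i\ge1$ it has $B$ \emph{children} of level $i-1$, numbered in time order by the digit $u_i$.

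We make two random choices, independent of each other and of $V$. They belong to the analysis, and the data structure does not see them. First, for each level $i\ge1$ we choose $h_i$ independently and uniformly from $\{B/4,\dots,3B/4-1\}$. Child number $h_i$ of every band of level $i$ is \emph{marked}. Second, we choose a set $Z\subseteq[N]\times[2^w]$ that contains each pair independently with probability $p$. A write is \emph{sampled} if its time and address form a pair in $Z$. Let $\Ms_J$ be the sampled writes of $M_J$, and let $R=(h,Z)$.

Let $\beta$ be a band of level $i$. The times before $\beta$ are partitioned by the bands $\gamma$ that end before $\beta$ starts and are children of a band containing $\beta$. The \emph{view} $W_\beta$ consists of $(V_\gamma,M_\gamma)$ for each such $\gamma$ that is unmarked, and of $\Ms_\gamma$ for each such $\gamma$ that is marked. The potential of level $i$ is
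\[
\Phi_i=\sum_{\beta\text{ of level }i}H(M_\beta\mid V_\beta,W_\beta,R).
\]
It measures how much the writes of a band depend on what the view omits. We have $\Phi_D\ge0$, and
\begin{equation}
\label{eq:budget}
\Phi_0\le\sum_{u\in[N]}H(M_{\{u\}})\le 4wsN+N\le5swN.
\end{equation}

For a band $\beta$ of level $i\ge1$ we always write $\sigma$ for its marked child, and we put
\[
K_\beta=\big(W_\beta,\;V_{\beta\setminus\sigma},\;M_{\beta\setminus\sigma},\;\Ms_\sigma\big).
\]

\begin{lemma}
\label{lem:hide}
For $1\le i\le D$ we have $\Phi_{i-1}\ge\Phi_i$ and
\[
\Phi_{i-1}-\Phi_i\;\ge\sum_{\beta\text{ of level }i}I(V_\sigma;K_\beta\mid R)\;-\;\frac{\delta N}{20B}.
\]
\end{lemma}

\begin{proof}
Fix $R$ and a band $\beta$ of level $i$, with children $\gamma_0,\dots,\gamma_{B-1}$. Abbreviate $V^a=V_{\gamma_a}$, $M^a=M_{\gamma_a}$ and $W=W_\beta$, and let $m=h_i$, so that $\sigma=\gamma_m$. Put
\[
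X=(W,\,V_{\beta\setminus\sigma},\,M^{<m},\,\Ms_\sigma),\qquad\text{so that}\qquad K_\beta=(X,M^{>m}).
\]
For $a\le m$, the pair $(V^a,W_{\gamma_a})$ is a function of $(V_\beta,W,M^{<a})$. For $a>m$, it is a function of $(X,M^{m+1},\dots,M^{a-1})$. Conditioning on more cannot increase entropy, so the chain rule gives
\[
\sum_{a=0}^{B-1}H(M^a\mid V^a,W_{\gamma_a})\ge H(M^{\le m}\mid V_\beta,W)+H(M^{>m}\mid X).
\]
On the other hand, $(X,V_\sigma)$ is a function of $(V_\beta,W,M^{\le m})$. Hence
\[
H(M_\beta\mid V_\beta,W)\le H(M^{\le m}\mid V_\beta,W)+H(M^{>m}\mid X,V_\sigma).
\]
The children of $\beta$ therefore contribute more to $\Phi_{i-1}$ than $\beta$ contributes to $\Phi_i$, by at least
\[
I(M^{>m};V_\sigma\mid X)=I(V_\sigma;K_\beta)-I(V_\sigma;X).
\]
The left side is nonnegative, which proves $\Phi_{i-1}\ge\Phi_i$.

Writes do not depend on future values. So $W$ and $M^{<m}$ are functions of the values before $\sigma$, and $V_\sigma$ is independent of $(W,V_{\beta\setminus\sigma},M^{<m})$. It follows that $I(V_\sigma;X)\le H(\Ms_\sigma)$.

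Now average over $R$ and sum over $\beta$. A given write lies in the marked child of its band of level $i$ with probability at most $2/B$, and is independently sampled with probability $p$. Thus
\[
\sum_\beta H(\Ms_\sigma\mid R)\le 4w\cdot\frac{2psN}{B}+\frac{N}{B^i}\le\frac{\delta N}{40B}+\frac NB\le\frac{\delta N}{20B}.\qedhere
\]
\end{proof}

\subsection{Planting a Query}
\label{sec:plant}

A time $u<t$ is \emph{hidden from} $t$ if $u_j=h_j$, where $j$ is the largest index with $u_j\ne t_j$. Equivalently, $u$ lies in the marked child of some band, and $t$ lies in a later child of that band. This has probability at most $2/B$.

A query $(x,t)$ \emph{reads} a write if it probes its address and that write is the last one to the address up to time $t$. Let $A(q)$ be the set of time--address pairs of the writes that $q=(x,t)$ reads and whose times are hidden from $t$. This set is a function of $(q,V,h)$. The probes do not depend on $h$, so for uniform $q$ we have
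\begin{equation}
\label{eq:k}
\E|A(q)|\le 2Q/B=k.
\end{equation}

Draw $q=(x,t)$ uniformly and independently of $(V,R)$, and \emph{plant} it in the sample by setting
\[
Y=Z\cup A(q),\qquad \Gamma=(V,h,Y).
\]
A query $q'$ is \emph{available} in $\Gamma$ if the structure answers it correctly on $V$ and $A(q')\subseteq Y$. The planted query is available with probability at least $15/16$.

Consider a level $i$ with $c<i\le D$. A \emph{strip} is a set of keys that share the digits $x_{<i}$, and a \emph{block} is a set of keys that share the digits $x_{<i-c}$. Both are intervals of keys. There are $B^{i-1}$ strips, and each block consists of $B^c$ of them. For a band $\beta$ of level $i$, a strip is \emph{resolved} for $(\beta,\Gamma)$ if there is a \emph{witness} $(x',t',t'')$ with the following properties:
\begin{itemize}[noitemsep,topsep=2pt]
\item the key $x'$ lies in the strip;
\item the times $t',t''$ lie in $\beta$, and $t'_i<h_i<t''_i$;
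\item both $(x',t')$ and $(x',t'')$ are available in $\Gamma$.
\end{itemize}
Take the block that contains $x$ and the band $\beta$ of level $i$ that contains $t$. We call level $i$ \emph{good} if, in expectation, at least half of the strips of this block are resolved for $(\beta,\Gamma)$.

\begin{lemma}
\label{lem:plant}
At least $D/2$ of the levels $c+1,\dots,D$ are good.
\end{lemma}

\begin{proof}
Given $(q,V,h)$, the law of $Y$ is the law of $Z$ with the elements of $A(q)$ forced to be present. Its relative entropy from the law of $Z$ is $|A(q)|\log(1/p)$. Mutual information is at most the expected relative entropy from any fixed reference law. Since $q$ is independent of $(V,h)$, inequality~\eqref{eq:k} gives
\[
I(q;\Gamma)=I(q;Y\mid V,h)\le k\log(1/p)=:\Delta.
\]
For $c<i\le D$ define
\[
\mu_i=I(x_{i-c},\dots,x_{i-1};\Gamma\mid x_{<i-c},t_{>i}),\qquad \nu_i=I(t_i;\Gamma\mid x,t_{>i}).
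\]
By the chain rule, $\sum_i\nu_i\le I(t;\Gamma\mid x)\le\Delta$. The digits of $q$ are independent, so conditioning on all of $t$ can only increase $\mu_i$. Hence $\mu_i\le\sum_{j=i-c}^{i-1}I(x_j;\Gamma\mid x_{<j},t)$. Each $j$ occurs for at most $c$ values of $i$, and so $\sum_i\mu_i\le c\,I(x;\Gamma\mid t)\le c\Delta$. By~\eqref{eq:hyp},
\[
\sum_i(\mu_i+\nu_i)\le2c\Delta\le D/1600.
\]
Thus at most $D/4$ levels have $\mu_i+\nu_i>1/400$. As $c\le D/4$, it suffices to show that every other level $i>c$ is good.

Fix such a level, and let $\beta$ be the band of level $i$ that contains $t$. Let $T\subseteq[B]$ be the set of digits $a$ such that $(x,t')$ is available for some $t'\in\beta$ with $t'_i=a$. The set $T$ is a function of $(\Gamma,x,t_{>i})$, and $t_i\notin T$ with probability at most $1/16$. By the resampling rule, an independent uniform digit lies outside $T$ with probability at most $1/16+\sqrt{\nu_i}\le1/16+1/20$.

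If the strip of $x$ is not resolved, then $T$ misses all digits below $h_i$ or all digits above $h_i$. In either case it misses at least $B/4$ digits. So the strip of $x$ is unresolved with probability at most $4(1/16+1/20)=9/20$.

This last event is determined by $(\Gamma,x_{<i},t_{>i})$. Resampling the digits $x_{i-c},\dots,x_{i-1}$ replaces the strip of $x$ by a uniform strip of the same block. It changes the probability by at most $\sqrt{\mu_i}\le1/20$. A uniform strip of the block is therefore unresolved with probability at most $1/2$.
\end{proof}

\subsection{Decoding the Marked Child}
\label{sec:decode}

\begin{lemma}
\label{lem:decode}
If level $i$ is good, then $\displaystyle\sum_{\beta\text{ of level }i}I(V_\sigma;K_\beta\mid R)\ge\frac{3\delta N}{40B}$.
\end{lemma}

\begin{proof}
For each band $\beta$ we describe a short message $C_\beta$. Together with $K_\beta$ and $R$, it determines many prefix sums of the values in $\sigma$.

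\para{The message.} For each block $\xi$, draw an independent uniform query $q_{\beta,\xi}\in\xi\times\beta$, and put
\[
\Gamma_{\beta,\xi}=(V,h,Z\cup A(q_{\beta,\xi})).
\]
For each block in order, the message lists the writes in $A(q_{\beta,\xi})$ with their contents. For each strip of the block it then has one bit, which says whether the strip is resolved for $(\beta,\Gamma_{\beta,\xi})$. If it is, the lexicographically first witness follows, in $3\ell$ bits. This encoding is prefix-free. Let $r_\beta$ be the number of witnesses in $C_\beta$.

Over all bands of level $i$ there are $N/B$ pairs of a band and a strip, and $N/B^{c+1}$ pairs of a band and a block. If $(\beta,\xi)$ is a uniform pair of the second kind, then $q_{\beta,\xi}$ is a uniform query, independent of $(V,R)$. So the definition of a good level gives
\begin{equation}
\label{eq:count}
\sum_\beta\E r_\beta\ge\frac N{2B}.
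\end{equation}
By~\eqref{eq:k}, \eqref{eq:hyp} and $\ell\le\delta/200$, the lengths of the messages satisfy
\begin{equation}
\label{eq:length}
\sum_\beta\E|C_\beta|\le\frac{N}{B^{c+1}}(4wk+1)+\frac NB(1+3\ell)\le\frac NB\Big(\frac{4wk}{B^c}+5\ell\Big)\le\frac{\delta N}{20B}.
\end{equation}

\para{Simulating the witnesses.} Call a write \emph{known} if it appears in $K_\beta$ or $C_\beta$. Let $(x',\tau)$ be one of the two queries of a witness in block $\xi$, so that $\tau\in\beta\setminus\sigma$. We claim that every write it reads is known. Let $u\le\tau$ be the time of such a write.

If $u$ lies in $\beta\setminus\sigma$ or in an unmarked band of the view $W_\beta$, then the write appears in $K_\beta$. Otherwise $u$ lies in $\sigma$ or in a marked band of the view. In both cases $u$ is hidden from $\tau$. Since the query is available in $\Gamma_{\beta,\xi}$, the write is either sampled or in $A(q_{\beta,\xi})$. It appears in $K_\beta$ in the first case and in $C_\beta$ in the second. This proves the claim.

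The decoder runs the query algorithm on $(x',\tau)$. It answers each probe with the latest known write to that address up to time $\tau$, or with the initial content if there is none. Known writes are true writes with their true times. By the claim and induction on the probes, every reply is the true content of the cell. The simulation thus returns the structure's answer, which is correct because the query is available.

\para{Extracting information.} For a witness $(x',t',t'')$, the difference of the two answers is the sum of $V_u$ over $t'<u\le t''$ with $\kappa(u)\le x'$. This interval of times contains $\sigma$ and lies in $\beta$. Subtracting the terms from $V_{\beta\setminus\sigma}$, the decoder obtains
\[
\sum_{u\in\sigma,\ \kappa(u)\le x'}V_u .
\]
The times in $\sigma$ take each value of $u_{<i}$ exactly once, so each strip contains exactly one key of $\sigma$. Number the strips from $0$ in increasing order. For a witness in strip $j$, the sum above covers the first $j$ or $j+1$ keys of $\sigma$, and the decoder knows which. Each such prefix arises from at most two strips, and only strip $0$ can give the empty one. So the decoder learns the sums of at least $(r_\beta-1)/2$ distinct nonempty prefixes.

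The $|\sigma|$ nonempty prefix sums are a bijective function of $V_\sigma$. At most $|G|^{|\sigma|-(r_\beta-1)/2}$ possibilities for $V_\sigma$ therefore remain, and
\[
H(V_\sigma\mid K_\beta,R)\le H(C_\beta)+H(V_\sigma\mid K_\beta,R,C_\beta)\le\E|C_\beta|+\delta|\sigma|-\frac\delta2(\E r_\beta-1).
\]
We have $H(V_\sigma\mid R)=\delta|\sigma|$. Since $i\ge2$, the number of bands is $N/B^i\le N/(4B)$. Summing over $\beta$ and using~\eqref{eq:count} and~\eqref{eq:length} gives
\[
\sum_\beta I(V_\sigma;K_\beta\mid R)\ge\frac\delta2\Big(\frac N{2B}-\frac N{4B}\Big)-\frac{\delta N}{20B}=\frac{3\delta N}{40B}.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:hide} and~\ref{lem:decode}, $\Phi_{i-1}-\Phi_i$ is at least $\delta N/(40B)$ at a good level, and is nonnegative at every level. Lemma~\ref{lem:plant} and~\eqref{eq:budget} then give
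\[
5swN\ge\Phi_0-\Phi_D\ge\frac D2\cdot\frac{\delta N}{40B}.
\]
That is, $\rho\ge D/(400B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Keep a constant number of independent copies of the structure and return the most frequent answer. This lowers the error to $1/64$. It multiplies $s$ and $Q$ by a constant and adds $O(1)$ bits to $w$.

On any hard sequence, Markov's inequality lets us fix the coins so that the expected number of writes, the expected number of probes of a uniform query, and its error probability all stay within four times their bounds. We obtain a deterministic structure with error at most $1/16$. From now on $s$, $Q$ and $w$ denote the enlarged bounds, which do not depend on $B$ or $D$. We have $\rho=sw/\delta=\Theta(s)$.

Let $L=\lfloor(\log n)/200\rfloor$, and let $B$ be the largest power of two that is at most $L/(1000\rho\log L)$. Since $\rho=O(L/\log^2L)$, we have $4\le B\le L$ for large $n$. Put
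\[
D=\lfloor L/\log B\rfloor,\qquad c=\lceil2\log L/\log B\rceil .
\]
Then $\ell\le L\le\delta/200$ and $N\le n$. Also $D\ge L/(2\log B)$ and $c\le3\log L/\log B$. Hence for large $n$,
\[
D\ge\frac{L}{2\log L}\ge500\rho B,\qquad \frac Dc\ge\frac L{6\log L}\ge4,\qquad B^c\ge L^2 .
\]
Suppose that $k\log(1/p)\le L/(19200\log L)$. The second condition of~\eqref{eq:hyp} follows from the bound on $D/c$. The first holds for large $n$, because $kw/\delta=O(L)$. Proposition~\ref{prop:main} then gives $D\le400\rho B$, a contradiction. Therefore
\[
Q=\frac{kB}2>\frac{BL}{38400\log L\,\log(320\rho)}=\Omega\Big(\frac{L^2}{\rho\log(2\rho)\log^2L}\Big),
\]
where we used $B>L/(2000\rho\log L)$. The keys of the hard sequence are distinct and fixed, and the proof allows both updates and queries to depend on them.
\end{proof}

\begin{corollary}
\label{cor:log}
Let $\log n\le\delta\le w=O(\delta)$. An augmented map over $G$ with query cost $O(\log n)$ makes $\Omega(\log n/(\log\log n)^3)$ amortized writes.
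\end{corollary}

\begin{proof}
Increasing $s$ if necessary, assume $s\ge1$. If $s>\log n/(\log\log n)^2$ there is nothing to prove. Otherwise Theorem~\ref{thm:lower} gives $s\log(2s)=\Omega(\log n/(\log\log n)^2)$, and $\log(2s)=O(\log\log n)$.
\end{proof}

\para{Queries That Write.} Theorem~\ref{thm:lower} also holds if queries may write and their cost is amortized, provided that their writes are counted in $s$. Follow each update of the hard sequence by a query for a uniform key. Regard these keys as coins, and regard the writes of each query as part of the next update. Proposition~\ref{prop:main} uses only the average cost and error of a uniform query at a uniform time, so the proof is unchanged.

\section{An Augmented Map with Few Writes}
\label{sec:upper}

In this section we show that the lower bound is nearly attained. The structure never subtracts, so the values may come from any commutative monoid. As in Section~\ref{sec:lower}, updates are charged only for their writes.

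We use two known static structures. First, $m$ keys from $[n]$ can be stored in $O(m)$ words so that a predecessor search takes $O(\log\log n)$ probes~\cite{Willard,FKS}. Second, a string of $m$ symbols of $g$ bits each, with $2^g\le m\le n$, can be stored in $O(mg)$ bits plus $O(1)$ words so that $O(1)$ probes return the symbol at a given position and the number of its earlier occurrences~\cite[Section~2]{CLP}.

\begin{theorem}
\label{thm:upper}
Let $w\ge2\log n$, and let values come from a commutative monoid and fit in $O(1)$ words. For all integers $2\le f\le\log n$ and $1\le b\le\log n$, there is a deterministic append-only augmented map with
\[
O\Big(\log_f\log n+\frac{\log n}{b}\Big)\text{ amortized writes}\qquad\text{and query cost}\qquad O(bf\log n\log_f\log n).
\]
If the keys are fixed in advance and are free to the query algorithm, the bounds become $O((\log n)/b)$ and $O(b\log n)$.
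\end{theorem}

\begin{proof}
For a dyadic interval $J$ of $2^j$ times, let $L_J$ list its updates by increasing key, with ties broken by time. When the last update of $J$ arrives, we write a record for $J$. For $j=0$ it holds the key and the value. For $j\ge1$ it has two parts.
\begin{enumerate}[noitemsep,topsep=2pt]
\item \textbf{Samples}. For every $b$-th position of $L_J$ we store the sum of the values up to that position. A predecessor structure maps a key $x$ to the last such position whose key is at most $x$.
\item \textbf{Links}. Let $g(j)$ be the largest power of $f$ that divides $j$. Split $J$ into $2^{g(j)}$ dyadic intervals of equal length. We store the string that names, for each position of $L_J$, the subinterval containing that update.
\end{enumerate}
All records with the same $j$ get slots of the same size, so the address of a record is computed from $J$.

The first $m$ updates complete at most $m/2^j$ intervals of length $2^j$, and at most $2m$ intervals in all. The samples therefore take $O(m+m(\log n)/b)$ words. The links take $O(m)$ words plus $O(m\sum_{j\le\log n}g(j))$ bits. Each power of $f$ contributes at most $\log n$ to this sum, so the links take $O(m\log_f\log n)$ words.

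Given a position of $L_J$, the links give in $O(1)$ probes the subinterval $J'$ of that update and its position in $L_{J'}$. Passing from $j$ to $j-g(j)$ decrements the lowest nonzero digit of $j$ in base $f$. After $O(f\log_f\log n)$ steps we reach $j=0$ and read the key and the value.

For a query $(x,t)$, split the times $0,\dots,t$ into $O(\log n)$ completed dyadic intervals. In each interval, find the last sampled position with key at most $x$ and take its stored sum. If there is no such position, start with the empty sum. Then read the next $b-1$ entries, as far as they exist, and add those with key at most $x$. An interval costs $O(\log\log n+bf\log_f\log n)$ probes, and the second term dominates.

If the keys are free, the links and the predecessor structures are unnecessary, and each entry is read in $O(1)$ probes.
\end{proof}

For a constant $0<\epsilon<1$, taking $f=\lceil\log^\epsilon n\rceil$ and $b=\lfloor\log n\rfloor$ gives $O(1)$ writes and query cost $O(\log^{2+\epsilon}n)$. For $\log\log n\le s\le\log n$, taking $f=2$ and $b=\lfloor(\log n)/s\rfloor$ gives $O(s)$ writes and query cost $O(\log^2n\log\log n/s)$. Together with Theorem~\ref{thm:lower}, this determines the trade-off up to powers of $\log\log n$.

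\begin{corollary}
\label{cor:tight}
Let $\log n\le\delta\le w=O(\delta)$ and $w\ge2\log n$, and let $\log\log n\le s\le\log n/(\log\log n)^2$. The optimal query cost with $O(s)$ amortized writes is $(\log^2n)/s$, up to a factor $(\log\log n)^{O(1)}$.
\end{corollary}

\section{Range, Segment and Rectangle Queries}
\label{sec:geometry}

We now return to the three problems of~\cite{SB}, with weights in $G$. A range query asks for the total weight of the points in a rectangle. A segment query asks for the total weight of the non-crossing segments that meet a vertical segment. A rectangle query asks for the total weight of the rectangles that contain a point.

A sweep from left to right produces a prefix structure $T_j$ at each event $j$. A query whose right end is at event $j$ reads only cells reachable from the structures up to $T_j$. The space is the number of cells reachable from some $T_j$. We call the sweep \emph{causal} if, for each $j$, the cells reachable from the structures up to $T_j$ are determined by the coordinates of the input, the coins, and the weights of the events up to $j$.

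For pointer-based structures we name the nodes in order of first appearance, so causality concerns only their contents and how they are shared. Every sweep that applies a purely functional update at each event is causal, however much temporary storage it uses. The parallel construction of~\cite{SB} is causal as well, since it builds each prefix structure from blocks of events that precede it.

\begin{corollary}
\label{cor:sweep}
Let $\log n\le\delta\le w=O(\delta)$. Suppose a causal sweep for weighted range, segment or rectangle queries uses at most $sm$ cells on every input of $m\le n$ objects, where $s\ge1$. If $s\le\log n/(\log\log n)^2$, its query cost is at least the bound of Theorem~\ref{thm:lower}, up to a constant factor. In particular, linear space forces query cost $\Omega((\log n/\log\log n)^2)$. Query cost $O(\log n)$ forces $s=\Omega(\log n/(\log\log n)^3)$.
\end{corollary}

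\begin{proof}
Represent update $u$ of the hard sequence by an object of weight $V_u$, and represent the query $(x,t)$, as follows.
\begin{center}\small
\begin{tabular}{l|c|c}
\hline
& \textbf{Object} & \textbf{Query}\\
\hline
\textbf{Range} & the point $(u,\kappa(u))$ & $[0,t]\times[0,x]$\\
\textbf{Segment} & $[u,N+u]\times\{\kappa(u)\}$ & $\{t\}\times[0,x]$\\
\textbf{Rectangle} & $[u,N+u]\times[\kappa(u),N+\kappa(u)]$ & the point $(t,x)$\\
\hline
\end{tabular}
\end{center}
In each case the answer is the sum of $V_u$ over $u\le t$ with $\kappa(u)\le x$, and the first $N$ events are $u=0,\dots,N-1$ in order.

Let update $u$ write the root pointer of $T_u$, together with the cells reachable from $T_u$ but from no earlier structure. By causality, these writes depend only on the fixed keys, the coins and $V_0,\dots,V_u$. There are at most $(s+1)N$ of them in total, and the query $(x,t)$ reads only cells written by time $t$. The proof of Theorem~\ref{thm:lower} therefore applies. The last statement follows as in Corollary~\ref{cor:log}.
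\end{proof}

The range case, with the query $[0,t]\times[0,x]$, is just $\op{ALeft}(x)$ on version $t$ of a map. So the corollary also bounds the space needed to keep all versions of any purely functional map augmented with sums over $G$.

\section{Conclusion}
\label{sec:conclusion}

We showed that word-sized sums make ordered maps inherently expensive to write. With $O(1)$ amortized writes per update, the optimal query cost is at least $\Omega((\log n/\log\log n)^2)$, and $O(\log^{2+\epsilon}n)$ is attainable for every constant $\epsilon>0$. With logarithmic query cost, no encoding improves on the writes of path copying by more than a factor $O((\log\log n)^3)$.

Three questions remain. The first is to remove the $\log\log n$ factors, and in particular to decide whether logarithmic queries need $\Omega(\log n)$ writes. The second is to find the trade-off for values of $o(\log n)$ bits, where naming a witness costs more than it reveals. The third is whether Corollary~\ref{cor:sweep} holds without causality. That would be a superlogarithmic cell-probe lower bound for a static problem.

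\end{document}
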